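\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{InfoGAN with two-layer networks learns the distribution\\ from logarithmically many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Information Maximizing Generative Adversarial Network (InfoGAN) adds a mutual information term to the minimax problem of a GAN. We show that this term turns generalization of the objective function into learning of the distribution. Suppose that $d$-dimensional data are generated by a two-layer network from a latent code that another two-layer network can recover. Suppose also that the networks have bounded incoming and outgoing weights. Then, at any fixed accuracy, $O(\log d)$ samples suffice for every near-minimizer of the empirical InfoGAN objective to be close to the data in per-coordinate Wasserstein distance. The discriminator has only two layers, the widths are arbitrary, and the code may have any product distribution. When the generator also receives high-dimensional noise, the code is still recovered up to an approximate change of coordinates. Without the information term, the same networks can reach an exponentially small population loss while producing an exponentially small fraction of the modes. The order $\log d$ is optimal. The proof rests on a dimension-free rigidity inequality for approximately invertible images of product measures.
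\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN) \cite{GAN} trains a generator $G$ against a discriminator $D$. InfoGAN \cite{Info} splits the input of $G$ into a noise variable $z$ and a latent code $c$, and rewards the mutual information $I(c;G(z,c))$. In practice this information is replaced by the lower bound
\[
L_I(G,Q)=H(c)+\E\log Q(c\mid G(z,c)),
\]
where a third network $Q$ predicts the code from the output. With the linear measuring function, the problem is
\begin{equation}\label{eq:info}
\min_{G,Q}\max_D\Big[\E_{p_x}D(x)-\E D(G(z,c))-\lambda L_I(G,Q)\Big].
\end{equation}

Hasan and Muia \cite{HM} ask how well InfoGAN approximates a target distribution from a limited sample when the networks have two layers and $\ell_1$-bounded weights. They remove the latent code and study the difference between the empirical and population values of the resulting objective. They leave the lower bound $L_I$ for future work. Two questions therefore remain: whether a generator trained by \eqref{eq:info} is close to the data distribution, and whether the information term contributes to this.

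For ordinary GANs, the objective value does not answer the first question. The neural network distance generalizes \cite{Arora,Zhang}, but it can be small for a generator with very few modes \cite{Arora}. Under a cryptographic assumption, this persists against all discriminators of polynomial size \cite{CLLM}. Adding an encoder in the manner of BiGAN prevents neither mode collapse nor meaningless codes \cite{ARZ}.

The positive results have other costs. Nonparametric rates deteriorate with the dimension \cite{Liang,SAL}. Bai, Ma and Risteski \cite{BMR} obtain Euclidean Wasserstein bounds from $\mathrm{poly}(d)$ samples. For neural generators, they require every member of the class to be invertible or injective with well-conditioned smooth layers, and they design deeper discriminators that compute log-densities. Code reconstruction and entropy terms have been observed to reduce mode collapse \cite{VEEGAN,KSCF}, and InfoGAN has been analyzed in a linear Gaussian model \cite{Lin}. We know of no finite-sample theorem in which the information term makes distribution learning succeed where the same networks fail without it.

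This paper proves such a theorem. We use $\ell_1$-bounded networks as in \cite{HM}, together with a bound on the total weight leaving each input coordinate. We assume that the data come from, or are close to, a generator whose code can be recovered. No invertibility is imposed on the class over which we minimize. The contributions are organized as follows.
\begin{itemize}
\item Section 2 formulates the objective function with the latent code retained.
\item Section 3 proves the rigidity inequality. An approximately invertible image of a product measure that passes all local tests is close to that measure in Wasserstein distance, with constants free of the dimension.
\item Sections 4.1 and 4.2 apply it to two-layer networks. The main results are Theorem \ref{thm:main} and Corollary \ref{cor:samples}: $C(V,\eta)\log d$ samples give Wasserstein error $\eta$, where $V$ is the weight bound.
\item Section 4.3 shows that, for binary codes, a five-layer discriminator makes $C(V,\eta)$ polynomial.
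\item Section 4.4 shows that the conclusion fails for $\lambda=0$, that $\log d$ samples are necessary, and that the logarithmic modulus in Theorem \ref{thm:main} is of the correct form.
\item Section 5 concludes with open questions.
\end{itemize}

The principle that local statistics together with entropy determine a law in per-coordinate Wasserstein distance goes back to Ornstein's finitely determined processes \cite{Orn}. Rouz\'e and Stilck Fran\c{c}a \cite{RF} combine maximum entropy with transport inequalities to learn certain Gibbs states and shallow quantum circuits of known locality from polylogarithmically many copies. Section 4.3 follows this principle. Section 3 needs a different argument, because our laws may have neither finite entropy nor a density, each output may depend on every input, and the inverses are only approximate.

\section{Objective Function with Latent Code}

The data have law $p_x$ on $[0,1]^d$. The code is $c\in[0,1]^k$ and the noise is $z\in[0,1]^h$. All $k+h$ latent coordinates are independent, and their laws are arbitrary, so discrete and continuous codes may be mixed. We allow $h=0$, in which case the whole latent vector is code. Put
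\[
\kappa=\sqrt{k/h}\quad\text{if }h\ge1,\qquad \kappa=0\quad\text{if }h=0.
\]

For a vector $x$ of any dimension, $\|x\|$ is the \emph{average} of the $|x_i|$, $|x|_1$ is their sum, and $|x|_2$ is the Euclidean norm. The Wasserstein-1 distances for $\|\cdot\|$ and $|\cdot|_2$ are denoted by $W$ and $W_E$. A distance between random vectors always means the distance between their laws. Thus $W\le1$ on the cube, and $W\le\eta$ means that the two laws can be coupled with mean error at most $\eta$ per coordinate.

As in \cite{Info}, the auxiliary distribution is a product $\prod_i q(c_i\mid Q_i(x))$, where $Q:[0,1]^d\to[0,1]^k$. Up to an additive constant and a positive factor, which we absorb in $\lambda$, the term $-L_I$ is
\[
\cE(G,Q)=\frac1k\sum_{i=1}^k\E\,\ell\big(c_i,Q_i(G(z,c))\big).
\]
We assume that $\ell(a,a)=0$, that $\ell(a,t)\ge(a-t)^2$, and that $\ell$ is $2$-Lipschitz in $t$. A Gaussian $q$ of fixed variance gives $\ell=(a-t)^2$. The smoothed Bernoulli model $q(a\mid t)=\frac23-\frac13|a-t|$, $a\in\{0,1\}$, gives $\ell=-2\log(1-|a-t|/2)\ge|a-t|$. In all cases Jensen's inequality gives
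\begin{equation}\label{eq:jensen}
\E\|Q(G(z,c))-c\|\le\sqrt{\cE(G,Q)}.
\end{equation}

For a discriminator class $\cD$, let $d_\cD(X,Y)=\sup_{D\in\cD}|\E D(X)-\E D(Y)|$. The population objective is
\begin{equation}\label{eq:L}
\cL(G,Q)=d_\cD\big(p_x,G(z,c)\big)+\lambda\,\cE(G,Q).
\end{equation}
The empirical objective $\hat\cL$ replaces the expectations by averages over $n$ independent data points and $m$ independent copies of $(z,c)$. A pair $(\hat G,\hat Q)$ is a \emph{$\tau$-minimizer} if $\hat\cL(\hat G,\hat Q)\le\inf\hat\cL+\tau$, where the infimum is over the network classes of Section 4.1.

\section{Bound of Distribution Difference}

Call $F:[0,1]^{d_1}\to[0,1]^{d_2}$ \emph{$K$-balanced} if there is a nonnegative matrix $A$, with row sums at most $K$ and column sums at most $Kd_2/d_1$, such that
\begin{equation}\label{eq:balanced}
|F_j(x)-F_j(y)|\le\sum_iA_{ji}|x_i-y_i|\qquad\text{for all }j,x,y.
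\end{equation}
Such a map is $K$-Lipschitz for $\|\cdot\|$. If $d_1=d_2$, it is also $K$-Lipschitz for $|\cdot|_2$, by the Schur test. Under composition, the matrices and the constants multiply. A \emph{replacement} is a map $R$ of the cube that is either the identity or overwrites one coordinate by a constant in $[0,1]$.

\begin{theorem}\label{thm:rigid}
Let $K\ge1$ and $0<\eps\le1$. Let $T,S:[0,1]^k\to[0,1]^k$ be $K$-balanced, let $c$ have independent coordinates, and put $u=T(c)$. Suppose that $v,v^*$ are random vectors in $[0,1]^k$ and that:
\begin{enumerate}
\item[(a)] $\E\|S(u)-c\|\le\eps$;
\item[(b)] $\E\|v-u\|+\E\|v^*-c\|\le\eps$;
\item[(c)] $W_E(f(Rv),f(Rv^*))\le\eps$ for every replacement $R$ and every list $f$ of at most $2K^3/\eps$ coordinate functions of the maps $\mathrm{id}$, $S$ and $T\circ S$.
\end{enumerate}
Then $W(u,c)\le 9K^{5/2}\eps^{1/16}$.
\end{theorem}

Write $u^{(i)}$ for $u$ with its $i$th coordinate replaced by an independent copy $\omega$ of $c_i$. We first show that it is enough to compare $u$ with each $u^{(i)}$. Comparison through single-site updates appears in \cite{BN,RR}, and the sequential coupling below is Marton's \cite{Marton}. What matters here is that the comparison can be made in the Euclidean distance.

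\begin{lemma}\label{lem:resample}
For every random vector $u$ in $[0,1]^k$,
\[
W(u,c)\le2\sqrt{\bar w},\qquad\text{where }\ \bar w=\frac1k\sum_{i=1}^kW_E(u,u^{(i)}).
\]
\end{lemma}

\begin{proof}
Let $\xi$ be an independent standard Gaussian vector and let $\sigma>0$. Put $Y=u+\sigma\xi$, and let $q_i$ be the law of $c_i+\sigma\xi_i$. The total variation distance between $N(x,\sigma^2I)$ and $N(y,\sigma^2I)$ is at most $|x-y|_2/(2\sigma)$. Hence $\mathrm{TV}(Y,u^{(i)}+\sigma\xi)\le W_E(u,u^{(i)})/(2\sigma)$. The first $i$ coordinates of $u^{(i)}+\sigma\xi$ have law $\mathrm{law}(Y_{<i})\otimes q_i$, so
\[
\E\,\mathrm{TV}\big(\mathrm{law}(Y_i\mid Y_{<i}),q_i\big)\le W_E(u,u^{(i)})/(2\sigma).
\]
Construct $(Y,Y')$ one coordinate at a time, using at step $i$ a maximal coupling of $\mathrm{law}(Y_i\mid Y_{<i})$ and $q_i$. Then $Y'$ has the law of $c+\sigma\xi$, and the expected fraction of indices with $Y_i\ne Y_i'$ is at most $\bar w/(2\sigma)$. The metric $\frac1k\sum_i\min(1,|x_i-y_i|)$ on $\R^k$ agrees with $\|x-y\|$ on the cube. The triangle inequality for its Wasserstein distance gives $W(u,c)\le2\sigma+\bar w/(2\sigma)$. Optimize over $\sigma$.
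\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Let $A$ and $B$ be the matrices of $T$ and $S$. Extend $T$ to $\R^k$ by clipping its input to the cube; this preserves \eqref{eq:balanced}. Define vectors $e,e'$ by
\[
e_j=\E|S_j(u)-c_j|,\qquad e_j'=\E|v_j-u_j|+\E|v_j^*-c_j|.
\]
Then $\|e\|\le\eps$ and $\|e'\|\le\eps$.

\emph{Step 1: local tests do not detect resampling.} Let $f$ be a list as in (c), and suppose that $|f(x)-f(y)|_2\le\sum_ja_j|x_j-y_j|$ with $a_j\ge0$. By (c) and the triangle inequality, $W_E(f(Ru),f(Rc))\le\eps+a\cdot e'$ for every replacement $R$. Use this once with the identity. Use it again with the replacement of coordinate $i$ by $\omega$, and average over $\omega$. Since $c^{(i)}$ has the law of $c$, we obtain
\begin{equation}\label{eq:step1}
W_E\big(f(u^{(i)}),f(u)\big)\le2\eps+2\,a\cdot e'.
\end{equation}

\emph{Step 2: resampling $u$ is nearly a change of the code.} Put
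\[
\Delta^i=S(u^{(i)})-S(u),\qquad y^i=c+\Delta^i,\qquad J=I+AB.
\]
The row and column sums of $J$ are at most $2K^2$. Since $|\Delta^i_l|\le B_{li}$, we always have
\begin{equation}\label{eq:sure}
|T_j(y^i)-u^{(i)}_j|\le|T_j(y^i)-T_j(c)|+|u_j-u_j^{(i)}|\le J_{ji}.
\end{equation}
We also need a bound in mean. Let $g_j(x)=|T_j(S(x))-x_j|$. As $u_j=T_j(c)$, we have $\E g_j(u)\le(Ae)_j$. The function $g_j$ is a $\sqrt2$-Lipschitz function of the list $(x_j,T_j(S(x)))$, for which $a$ may be taken to be row $j$ of $J$. Thus \eqref{eq:step1} gives
\[
\E g_j(u^{(i)})\le(Ae)_j+3\eps+3(Je')_j.
\]
Because $y^i-S(u^{(i)})=c-S(u)$, it follows that
\begin{equation}\label{eq:mean}
\E|T_j(y^i)-u_j^{(i)}|\le\beta_j:=2(Ae)_j+3\eps+3(Je')_j .
\end{equation}
The vector $\beta$ does not depend on $i$, and $\|\beta\|\le11K^2\eps$. Combining \eqref{eq:sure} and \eqref{eq:mean},
\begin{equation}\label{eq:step2}
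\frac1k\sum_i\E|T(y^i)-u^{(i)}|_2^2\le\frac1k\sum_{i,j}J_{ji}\beta_j\le22K^4\eps .
\end{equation}

\emph{Step 3: the change of the code is nearly local.} Let $\theta=\eps^{1/4}$ and define
\[
N_i=\{l:B_{li}>\theta\},\qquad M_i=N_i\cup\Big\{j:\sum_{l\in N_i}(BA)_{lj}>\theta^2\Big\}.
\]
Then $|N_i|\le K/\theta$, and
\[
\mathbf 1\{j\in M_i\}\le\theta^{-1}B_{ji}+\theta^{-3}\sum_lB_{li}(BA)_{lj}.
\]
Summing over $j$ shows that $|M_i|\le2K^3\theta^{-3}\le2K^3/\eps$. Summing over $i$ shows that each $j$ belongs to at most $2K^3\theta^{-3}$ of the sets $M_i$.

Fix $i$ and omit it from $\Delta^i,y^i,N_i,M_i$. Put $\bar\Delta_l=\E[\Delta_l\mid c_M,\omega]$ for $l\in N$, and $\bar\Delta_l=0$ otherwise. Changing $c_j$ changes $\Delta_l$ by at most $2(BA)_{lj}$. A function of independent variables with bounded differences $b_j$ has variance at most $\frac14\sum_jb_j^2$ \cite[Corollary 3.2]{BLM}. Applying this conditionally on $(c_M,\omega)$ gives, for $l\in N$,
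\[
\E(\Delta_l-\bar\Delta_l)^2\le\sum_{j\notin M}(BA)_{lj}^2\le K^2\theta^2 .
\]
The other coordinates satisfy $\sum_{l\notin N}\Delta_l^2\le\sum_{l\notin N}B_{li}^2\le K\theta$. Therefore
\[
\E|\Delta-\bar\Delta|_2\le\zeta:=\sqrt{2K^3\theta}.
\]
Let $\bar y=c+\bar\Delta$. Its restriction to $M$ is a function of $(c_M,\omega)$, and outside $M$ it equals $c$. So $\bar y_M$ and $c_M$ are both independent of the common remaining coordinates, and $W_E(\bar y,c)\le W_E(\bar y_M,c_M)$. Hence
\begin{equation}\label{eq:step3}
W_E(y,c)\le2\zeta+W_E(y_M,c_M).
\end{equation}

\emph{Step 4: conclusion.} Pass from $y_M$ to $S(u^{(i)})_M$, then to $S(u)_M$, and then to $c_M$. The first and last steps each cost at most $\sum_{l\in M}e_l$. The middle step is bounded by \eqref{eq:step1} with $f=(S_l)_{l\in M}$. Thus
\[
W_E(y_M,c_M)\le2\eps+2\sum_{l\in M}(e+Be')_l .
\]
Average \eqref{eq:step3} over $i$. The overlap bound for the sets $M_i$ and the inequality $\|e+Be'\|\le2K\eps$ give
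\[
\frac1k\sum_iW_E(y^i,c)\le2\zeta+2\eps+8K^4\theta^{-3}\eps\le13K^4\eps^{1/8}.
\]
Finally, $W_E(u,u^{(i)})\le K\,W_E(c,y^i)+\E|T(y^i)-u^{(i)}|_2$. With \eqref{eq:step2}, this yields
\[
\bar w\le13K^5\eps^{1/8}+5K^2\eps^{1/2}\le18K^5\eps^{1/8}.
\]
Lemma \ref{lem:resample} completes the proof.
\end{proof}

\begin{remark}
Each test in (c) involves a number of functions that is independent of $k$, while the conclusion concerns all $k$ coordinates jointly. A pseudorandom vector can pass all such tests. It is excluded by (a), which is the hypothesis that the information term will supply.
\end{remark}

\section{Application to Two-Layer Networks}

\subsection{Formation of the Networks}

Let $V\ge2$, and let $s_1,s_2:\R\to[0,1]$ be $1$-Lipschitz. Write $\rho(t)=\min(1,\max(0,t))$ for the clipped ReLU. The discriminator class is
\[
\cD=\Big\{x\mapsto\sum_lw_l\,s_1(v_l\cdot x+b_l):\ \sum_l|w_l|\le V,\ \ |v_l|_1+|b_l|\le V\Big\}.
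\]
A \emph{two-layer map} between cubes has coordinates
\[
F_j(x)=\rho\Big(w_{j0}+\sum_{l\ge1}w_{jl}\,s_2(v_l\cdot x+b_l)\Big),\qquad \sum_{l\ge0}|w_{jl}|\le V,\quad|v_l|_1+|b_l|\le V .
\]
The outer $\rho$ only keeps the output in the cube, and the widths are unrestricted. The path matrix $A_{ji}=\sum_{l\ge1}|w_{jl}||v_{li}|$ satisfies \eqref{eq:balanced} and has row sums at most $V^2$. We call its $i$th column sum the \emph{fan-out} of input $i$.
\begin{itemize}
\item $\cG$ consists of the two-layer maps $[0,1]^h\times[0,1]^k\to[0,1]^d$ in which every code coordinate has fan-out at most $V^2d/k$ and every noise coordinate has fan-out at most $V^2d/h$.
\item $\cQ$ consists of the two-layer maps $[0,1]^d\to[0,1]^k$ in which every input has fan-out at most $V^2k/d$.
\end{itemize}
The row bounds already imply these fan-out bounds on average over each group of inputs. We require them for every input.

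We also use auxiliary classes of functions on a cube. Let $\cF_0$ consist of the coordinates and the constants in $[0,1]$. Let $\cF_{j+1}$ consist of the functions $\phi(\sum_la_lf_l)$ with $f_l\in\cF_j$, $\sum_l|a_l|\le V$ and $\phi\in\{s_1,s_2,\rho\}$. These classes increase with $j$. If $f\in\cF_j$ and $F$ is a two-layer map, then $f\circ F\in\cF_{j+2}$.

\begin{remark}
For $s_2=\rho$, many pairs satisfy $\cE(G^*,Q^*)=0$. Examples are graphs $c\mapsto(c,g(c))$ and coupling layers $(c',c'')\mapsto(c',\frac12(c''+g(c')))$, followed by an unknown permutation of the coordinates. Here $g$ is any two-layer map between cubes of equal dimension that has bounded fan-out and inactive output clipping. ReLU networks are covered after enlarging $V$, because $\max(0,t)=V\rho(t/V)$ for $|t|\le V$.
\end{remark}

\subsection{Bounds for Lipschitz Activation Functions}

From now on $s_1=\rho$ and $s_2$ is arbitrary. Other choices of $s_1$ are treated in Remark \ref{rem:act}. Let $\Lambda(t)=1/\log(e+1/t)$, with $\Lambda(0)=0$.

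\begin{theorem}\label{thm:main}
There are absolute constants $C,\alpha>0$ with the following property. Let $G,G^*\in\cG$ and $Q,Q^*\in\cQ$. Put $X=G(z,c)$, $X^*=G^*(z,c)$ and
\[
\Omega=CV^C\Big(\cE(G,Q)+\cE(G^*,Q^*)+\kappa+\Lambda\big(d_\cD(X,X^*)\big)\Big)^{\alpha}.
\]
\begin{enumerate}
\item[(i)] If $h=0$, then $W(X,X^*)\le\Omega$.
\item[(ii)] For every $h$ and every $F\in\cQ$, $W(F(X),F(X^*))\le\Omega$.
\item[(iii)] For every $h$, $W(Q(X^*),c)\le\Omega$. Moreover, there are $V^4$-balanced maps $S,T$ of $[0,1]^k$ such that
\[
\E\|Q(X^*)-S(c)\|\le\Omega,\qquad\E\|T(Q(X^*))-c\|\le\Omega .
\]
\end{enumerate}
\end{theorem}

The tests in Theorem \ref{thm:rigid} are deep networks, whereas $\cD$ has two layers. The next lemma connects them through polynomial approximation. A related reduction of depth appears in \cite{SES}.

\begin{lemma}\label{lem:local}
There is an absolute constant $C_0$ such that, for all random vectors $X,X^*$ in $[0,1]^d$, all lists $f$ of $M$ functions in $\cF_{10}$, and all $0<\gamma\le1$,
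\[
W_E(f(X),f(X^*))\le\gamma+\exp\big((VM/\gamma)^{C_0}\big)\,d_\cD(X,X^*).
\]
\end{lemma}

\begin{proof}
Say that a polynomial has \emph{size} at most $r\ge1$ if its degree is at most $r$ and the sum of the absolute values of its coefficients is at most $e^r$. This sum is submultiplicative. Hence substituting polynomials of size at most $r$ into a polynomial of size at most $r'$ gives size at most $2rr'$.

Let $\psi:\R^M\to[-M,M]$ be $1$-Lipschitz for $|\cdot|_2$, and let $L\ge1$. Its tensor Bernstein polynomial on $[-L,L]^M$, of degree $t$ in each variable, has uniform error at most $L\sqrt{M/t}$, by the formula for the binomial variance. Each factor $(1\pm y/L)/2$ has coefficient sum at most $1$. So this polynomial has coefficient sum at most $M2^{Mt}$ and size at most $2Mt$.

Suppose that every function in $\cF_j$ is uniformly within $\gamma$ of a polynomial of size at most $r_j(\gamma)$. We can take $r_0=1$. Given $\phi(\sum_la_lf_l)\in\cF_{j+1}$, approximate each $f_l$ within $\gamma/(2V)$. Approximate $\phi$ within $\gamma/2$ on $[-2V,2V]$, using $t=\lceil16V^2/\gamma^2\rceil$. The linear form has size at most $V$, so we can take $r_{j+1}(\gamma)=8Vt\,r_j(\gamma/(2V))$. Thus $r_{10}(\gamma)$ is at most a fixed power of $V/\gamma$.

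By Kantorovich duality it suffices to consider $\psi\circ f$, where $\psi$ is $1$-Lipschitz on $[0,1]^M$ and $\psi(0)=0$. Extend $\psi$ by clipping its input. Approximate each member of $f$ within $\gamma/(4M)$, and approximate $\psi$ within $\gamma/4$ on $[-2,2]^M$. Then $\psi\circ f$ is uniformly within $\gamma/2$ of a polynomial $P$ whose size $r$ is at most a fixed power of $VM/\gamma$.

It remains to control monomials. With independent uniform signs $\sigma_l$, polarization gives
\begin{equation}\label{eq:polar}
x_{i_1}\cdots x_{i_j}=\frac{j^j}{j!}\,\E_\sigma\Big[\sigma_1\cdots\sigma_j\Big(\frac1j\sum_{l=1}^j\sigma_lx_{i_l}\Big)^j\Big].
\end{equation}
For $|y|\le1$ we have $y=\rho(y)-\rho(-y)$ and, for $j\ge2$,
\[
y^j=j(j-1)\int_0^1\big[\rho(y-b)+(-1)^j\rho(-y-b)\big]b^{j-2}\,db .
\]
Hence the expectations under $X$ and $X^*$ of a monomial of degree $j$ differ by at most $2je^jd_\cD(X,X^*)$. It follows that $|\E P(X)-\E P(X^*)|\le e^{3r}d_\cD(X,X^*)$, which proves the lemma.
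\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $K=V^4$. Let $C_1$ be a large absolute constant, and take any
\[
\eps>\max\Big\{\sqrt{\cE(G,Q)},\ \sqrt{\cE(G^*,Q^*)},\ 6K\kappa,\ V\Lambda\big(d_\cD(X,X^*)\big)^{1/C_1}\Big\}.
\]
We show that all the quantities in the theorem are at most $12K^4\eps^{1/16}$. They are also at most $1$, so this proves the theorem, and we may assume $3K\eps\le1$. We have $\log(e+1/d_\cD(X,X^*))\ge(V/\eps)^{C_1}$. For $C_1$ large enough, Lemma \ref{lem:local} with $\gamma=\eps/2$ therefore gives
\begin{equation}\label{eq:loc}
W_E(f(X),f(X^*))\le\eps\quad\text{for all lists $f$ of at most $2K^3/\eps$ functions in $\cF_{10}$.}
\end{equation}
For (i), let $F$ be the identity map. For (ii), fix $F\in\cQ$. For (iii), take $F=Q$.

\emph{Freezing the noise.} Suppose $h\ge1$ and let $\Phi\in\cQ$. The part of the matrix of $\Phi\circ G$ that corresponds to $z$ has row sums at most $K$. Its column sums, and hence its entries, are at most $(V^2k/d)(V^2d/h)=K\kappa^2$. Let $z'$ be an independent copy of $z$. The bounded differences bound for the variance gives
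\[
\E\|\Phi(G(z,c))-\Phi(G(z',c))\|\le K\kappa,
\]
and the same holds for $G^*$. Add these six inequalities for $\Phi\in\{F,Q,Q^*\}$. There is then a fixed $z_0$ such that $g=G(z_0,\cdot)$ and $g^*=G^*(z_0,\cdot)$ satisfy
\begin{equation}\label{eq:freeze}
\E\|\Phi(X)-\Phi(g(c))\|\le\eps,\quad\E\|\Phi(X^*)-\Phi(g^*(c))\|\le\eps,\qquad\Phi\in\{F,Q,Q^*\}.
\end{equation}
If $h=0$, this holds with $g=G$ and $g^*=G^*$. In both cases the maps $\Phi\circ g$ and $\Phi\circ g^*$ are $K$-balanced. Define
\[
T=Q^*\circ g,\qquad S=Q\circ g^*,\qquad u=T(c).
\]

\emph{The map $S$ nearly inverts $T$.} For $\Phi\in\{F,Q\}$, inequalities \eqref{eq:jensen} and \eqref{eq:freeze} give
\[
\E\|\Phi(X^*)-\Phi(g^*(Q^*(X^*)))\|\le(K+1)\eps.
\]
Apply \eqref{eq:loc} to each pair $(\Phi_j,\Phi_j\circ g^*\circ Q^*)$ and average over $j$. This transfers the bound from $X^*$ to $X$:
\begin{equation}\label{eq:transfer}
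\E\|\Phi(X)-\Phi(g^*(Q^*(X)))\|\le(K+3)\eps .
\end{equation}
Since $\E\|Q^*(X)-u\|\le\eps$ by \eqref{eq:freeze}, we get
\begin{equation}\label{eq:factor}
\E\|\Phi(X)-\Phi(g^*(u))\|\le(2K+3)\eps .
\end{equation}
Taking $\Phi=Q$ and using \eqref{eq:jensen} gives $\E\|c-S(u)\|\le(2K+4)\eps\le3K\eps$.

\emph{Rigidity.} Apply Theorem \ref{thm:rigid} with $v=Q^*(X)$, $v^*=Q^*(X^*)$, and $3K\eps$ in place of $\eps$. We have just proved (a), and (b) follows from \eqref{eq:jensen} and \eqref{eq:freeze}. The coordinates of $R\circ Q^*$, $S\circ R\circ Q^*$ and $T\circ S\circ R\circ Q^*$ lie in $\cF_{10}$, so (c) follows from \eqref{eq:loc}. Hence $W(u,c)\le10K^3\eps^{1/16}$. By \eqref{eq:factor} and \eqref{eq:freeze},
\[
W(F(X),F(X^*))\le(2K+3)\eps+K\,W(u,c)+\eps\le11K^4\eps^{1/16}.
\]
This proves (i) and (ii).

The first assertion of (iii) follows from the case $F=Q$ and \eqref{eq:jensen}. The second is contained in \eqref{eq:freeze}. For the third, exchange the two pairs of networks in the proof of \eqref{eq:transfer}. This gives $\E\|Q^*(X^*)-T(Q(X^*))\|\le(K+3)\eps$, and \eqref{eq:jensen} finishes the proof.
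\end{proof}

\begin{remark}
Think of $X^*$ as the real data. Part (i) says that the whole distribution is learned. When $h\gg k$, part (ii) says that all $k$-dimensional features in $\cQ$ have approximately the right joint law. Part (iii) says that $Q$, although trained only on generated samples, extracts nearly independent coordinates from real data. These coordinates approximately determine the true code and are approximately determined by it. We do not claim coordinatewise disentanglement, which requires further assumptions \cite{Loc}. The meaningless encoder of \cite{ARZ} reads $k\ll d$ isolated pixels, so it is excluded by the fan-out bound.
\end{remark}

We now pass to finite samples. The required generalization bound is standard.

\begin{lemma}\label{lem:gen}
There is an absolute constant $C_2$ such that, with probability at least $1-\delta$,
\[
\sup_{\cG\times\cQ}|\hat\cL-\cL|\le\Gamma:=C_2V^7\Bigg(\sqrt{\frac{\log(2d/\delta)}n}+(1+\lambda)\sqrt{\frac{\log(2(h+k)/\delta)}m}\Bigg).
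\]
The same bound holds if the discriminator class is $\cF_5$.
\end{lemma}

\begin{proof}
Let $\cR_n(\cF)=\E\sup_{f\in\cF}|\frac1n\sum_i\sigma_if(X_i)|$ be the Rademacher complexity. On a cube of dimension $d_1$, Massart's lemma gives $\cR_n(\cF_0)\le\sqrt{2\log(2d_1+2)/n}$. The contraction inequality \cite[Theorem 4.12]{LT}, applied to each of the three activations, gives $\cR_n(\cF_{j+1})\le3(2V\cR_n(\cF_j)+n^{-1/2})$. Hence
\[
\cR_n(\cF_j)\le(9V)^j\sqrt{2\log(2d_1+2)/n}.
\]
We have $\cR_n(\cD)\le V\cR_n(\cF_1)$, $\cR_m(\cD\circ\cG)\le V\cR_m(\cF_3)$ and $\cF_5\circ\cG\subset\cF_7$. For the information term, move the supremum inside the average over the $k$ coordinates and apply contraction to each. Its complexity is at most $4\cR_m(\cF_4)+2m^{-1/2}$.

All these functions are bounded by $V$. Symmetrization and McDiarmid's inequality bound the uniform deviations of the data term, the generator term and the information term. The sum of these deviations, with weights $1$, $1$ and $\lambda$, bounds $|\hat\cL-\cL|$.
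\end{proof}

\begin{corollary}\label{cor:oracle}
Let $p_x$ be arbitrary and let $\lambda>0$. With probability at least $1-\delta$, the following holds for every $\tau$-minimizer $(\hat G,\hat Q)$ and every $(G^*,Q^*)\in\cG\times\cQ$. The conclusions of Theorem \ref{thm:main} are valid for $(G,Q)=(\hat G,\hat Q)$ with
\[
\Omega=CV^C\big(2t/\lambda+\kappa+\Lambda(2t)\big)^\alpha,\qquad t=\cL(G^*,Q^*)+\tau+2\Gamma .
\]
In particular, if $h=0$, then $W(p_x,\hat G(c))\le W(p_x,G^*(c))+\Omega$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:gen} gives $\cL(\hat G,\hat Q)\le t$. Both terms of \eqref{eq:L} are nonnegative. So each of the two pairs has $\cE\le t/\lambda$, and each generator is within $t$ of $p_x$ in $d_\cD$. Apply Theorem \ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:samples}
There is an absolute constant $C_3$ with the following property. Let $\lambda=1$, $0<\eta<1$ and $N=\exp((V/\eta)^{C_3})$. Suppose that $p_x$ is the law of $G^*(z,c)$ for some $(G^*,Q^*)\in\cG\times\cQ$ with $\cE(G^*,Q^*)\le1/N$, and that
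\[
n\ge N\log(2d/\delta),\qquad m\ge N\log(2(h+k)/\delta),\qquad\tau\le1/N,\qquad\kappa\le(\eta/V)^{C_3}.
\]
Then, with probability at least $1-\delta$, every $\tau$-minimizer satisfies (i)--(iii) of Theorem \ref{thm:main} with $\Omega=\eta$. In particular, if $h=0$, then
\[
W(p_x,\hat G(c))\le\eta .
\]
\end{corollary}

\begin{proof}
In Corollary \ref{cor:oracle} we have $t\le(2+6C_2V^7)N^{-1/2}$. For large $C_3$, this gives $2t+\kappa+\Lambda(2t)\le5(\eta/V)^{C_3}$. Since $\eta/V\le1/2$, a sufficiently large $C_3$ makes $\Omega\le\eta$.
\end{proof}

\begin{remark}\label{rem:act}
Let $s_1$ be any admissible activation that is not a polynomial on $(-1,1)$, such as the logistic function. Then Corollary \ref{cor:samples} holds with some $N=N(s_1,V,\eta)$.

To see this, note that the functions $y\mapsto s_1(ay+b)$ with $|a|,|b|\le1$ span a dense subspace of $C[-1,1]$, by the argument of \cite{LLPS}. Indeed, suppose a signed measure $\mu$ annihilates them. Integrating in $b$ against $\varphi\in C_c^\infty(-1,1)$ and differentiating $j$ times at $a=0$ gives $\int s_1\varphi^{(j)}\cdot\int y^jd\mu=0$. The first factor is nonzero for some $\varphi$, so all moments of $\mu$ vanish.

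By \eqref{eq:polar}, the differences of moments of any fixed degree therefore tend to zero with $d_\cD$, uniformly in $d$. So \eqref{eq:loc} holds once $d_\cD$ is below a threshold depending only on $s_1$, $V$ and $\eps$. This was the only use of $s_1=\rho$.
\end{remark}

\subsection{A Polynomial Bound for Binary Codes}

The factor $N$ is exponential in a power of $V/\eta$. For binary codes, a discriminator of larger but fixed depth removes the exponential.

\begin{theorem}\label{thm:binary}
Let $h=0$, let $c$ be uniform on $\{0,1\}^k$, and assume $\ell(a,t)\ge|a-t|$. In the notation of Theorem \ref{thm:main},
\[
W(X,X^*)\le4V^3\big(\cE(G,Q)+\cE(G^*,Q^*)+d_{\cF_5}(X,X^*)\big)^{1/4}.
\]
Suppose further that $p_x$ is the law of $X^*$, that $\cE(G^*,Q^*)=0$, that $\lambda=1$, and that the discriminator class is $\cF_5$. Then, with probability at least $1-\delta$, every $\tau$-minimizer satisfies $W(p_x,\hat G(c))\le4V^3(\tau+2\Gamma)^{1/4}$.
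\end{theorem}

\begin{proof}
Let $t$ be the sum in parentheses; we may assume $t\le1$. Write $[\,\cdot\,]$ for coordinatewise rounding to $\{0,1\}$, and put
\[
\phi(x)=\|x-G^*(Q^*(x))\|+V^2\big\|Q^*(x)-[Q^*(x)]\big\| .
\]
Then $\E\phi(X^*)\le2V^2\cE(G^*,Q^*)$. For $a,b\in[0,1]$ we have $|a-b|=\rho(a-b)+\rho(b-a)$ and $|a-[a]|=a-2\rho(a-\frac12)$. So $\phi$ is a linear combination of functions in $\cF_5$ of total weight at most $2+3V^2$. Hence $u=[Q^*(X)]$ satisfies
\[
\E\|X-G^*(u)\|\le\E\phi(X)\le4V^2t,\qquad\E\|c-Q(G^*(u))\|\le t+4V^4t\le5V^4t .
\]
Thus $[Q(G^*(u))]$ predicts $c$ with average bit error $b\le10V^4t$. The binary entropy function is concave and is at most $2\sqrt b$ at $b$. Fano's inequality for each bit therefore gives $H(c\mid u)\le2k\sqrt b$. Since $u$ is a function of $c$,
\[
\mathrm{KL}(u\,\|\,c)=k\log2-H(u)=H(c\mid u).
\]
Marton's inequality \cite{Marton} states that $W(u,c)\le\sqrt{\mathrm{KL}(u\,\|\,c)/(2k)}$ when $c$ has independent coordinates. So $W(u,c)\le b^{1/4}$, and
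\[
W(X,X^*)\le4V^2t+V^2b^{1/4}\le4V^3t^{1/4}.
\]
The last assertion follows from Lemma \ref{lem:gen}.
\end{proof}

\begin{remark}
The sample size is now $\mathrm{poly}(V/\eta)\log d$. If $k\le d$ and the weights are polynomially bounded in $d$, the fan-out conditions hold automatically after enlarging $V$ by a polynomial factor. For all such two-layer networks with a binary code, near-optimality in InfoGAN thus implies distribution learning from polynomially many samples, in the realizable case.
\end{remark}

\subsection{Lower Bounds}

In this subsection $V=16$, $s_1=s_2=\rho$, and $h=0$ unless stated otherwise. We bound $d_\cD$ through characteristic functions.

\begin{lemma}\label{lem:fourier}
For random vectors in $[0,1]^d$, we have $d_\cD(X,Y)\le2V^2\sup_{\xi\in\R^d}|\E e^{\ii\xi\cdot X}-\E e^{\ii\xi\cdot Y}|$.
\end{lemma}

\begin{proof}
Extend $s_1$ from $[-V,V]$ by reflection to a $1$-Lipschitz function of period $4V$. Apply the Cauchy--Schwarz inequality and Parseval's identity for its derivative. The absolute sum of its nonconstant Fourier coefficients is at most $(\sum_{j\ne0}(2V/\pi j)^2)^{1/2}\le2V$. Now expand each neuron in this Fourier series.
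\end{proof}

\begin{theorem}[Failure without the information term]\label{thm:gan}
There is $a>0$ such that the following holds for all large $d$ divisible by $12$. Let $k=d$, and let both $c$ and the data be uniform on $\{0,1\}^d$, so that $G^*=Q^*=\mathrm{id}$ has $\cL=0$. There is $G_0\in\cG$ such that $G_0(c)$ takes at most $2^{11d/12}$ values and
\[
d_\cD(p_x,G_0(c))\le e^{-ad},\qquad W(p_x,G_0(c))\ge1/200 .
\]
\end{theorem}

The construction adds noise to a vector with bounded independence, as in \cite{HLV}, and the analysis uses the decomposition of Forbes and Kelley \cite{FK}. We choose the noise so that it needs fewer bits than it covers. Related local generators against linear tests appear in \cite{MST}.

\begin{proof}
By Gallager's theorem on regular low-density codes \cite[Chapter 2]{Gal}, there is $\beta>0$ such that, for all large $d$ divisible by $12$, some $P\in\mathbb F_2^{(d/4)\times d}$ has the following properties. Each column has three ones, each row has twelve, and any set of at most $\beta d$ columns is linearly independent. Let $b$ consist of the first $d/4$ code bits, and put $Y=P^{\top}b$. Any $\lfloor\beta d\rfloor$ coordinates of $Y$ are independent and uniform.

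Divide the $d$ positions into blocks of three. On each block, use two new code bits to choose $Z$ uniformly from $\{000,100,010,001\}$. Put $X=Y\oplus Z$. This uses $d/4+2d/3=11d/12$ code bits.

\emph{The network.} Each $X_j$ is a function of five code bits, and it equals $1$ on exactly $16$ patterns $q\in\{0,1\}^5$. It is the sum, over these patterns, of $\rho(1-\sum_l|c_l-q_l|)$. The argument of each neuron is affine on the cube, with total weight at most $9$. Each code bit feeds at most $12$ outputs, so its fan-out is at most $192\le V^2$. Thus $X=G_0(c)$ with $G_0\in\cG$.

\emph{The Wasserstein distance.} A Hamming ball of radius $d/100$ has at most $2^{0.081d}$ points. Since $0.081<1/12$, the balls around the support of $X$ cover less than half of $\{0,1\}^d$ for large $d$. Hence $W(p_x,X)\ge1/200$.

\emph{The discriminator.} Write $e^{\ii\xi\cdot x}=\prod_{j=1}^{d/3}f_j(x)$, where $f_j$ depends on block $j$ and $|f_j|=1$. Define the order of a Walsh character as the number of blocks on which it is nontrivial, and let $r=\lfloor\beta d/6\rfloor$. Group the characters of order at least $r$ according to their $r$th nontrivial block. This gives
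\[
e^{\ii\xi\cdot x}=f_{<r}(x)+\sum_{j=1}^{d/3}\phi_j(x)\prod_{l>j}f_l(x).
\]
Here $f_{<r}$ is the part of order less than $r$. The function $\phi_j$ is the part of $f_1\cdots f_j$ that has order exactly $r$ and is nontrivial on block $j$. By Parseval's identity, the squared moduli of its coefficients sum to at most $1$.

Bounded independence gives $\E f_{<r}(X)=\E_{p_x}e^{\ii\xi\cdot x}$. On one block, every nontrivial character of $Z$ has mean $\frac12$, $0$ or $-\frac12$. Therefore the squared moduli of the coefficients of $\tilde\phi_j(y)=\E\phi_j(y\oplus Z)$ sum to at most $4^{-r}$. The function $|\tilde\phi_j|^2$ has degree at most $6r$, so $\E|\tilde\phi_j(Y)|^2\le4^{-r}$. The blocks of $Z$ are independent, so conditioning on $Y$ gives
\[
\Big|\E\,\phi_j(X)\prod_{l>j}f_l(X)\Big|\le\E|\tilde\phi_j(Y)|\le2^{-r}.
\]
The two characteristic functions thus differ by at most $d\,2^{-r}$ for every $\xi$. Apply Lemma \ref{lem:fourier}.
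\end{proof}

\begin{remark}
For $\lambda=0$, Lemma \ref{lem:gen} shows that $G_0$ is an $(e^{-ad}+\Gamma)$-minimizer with probability at least $1-\delta$. Fix a sufficiently small tolerance $\tau>0$ and let $d$ be large. The ordinary GAN then has $\tau$-minimizers with error at least $1/200$, even with infinitely many samples. With the same data, networks and tolerance, every $\tau$-minimizer of InfoGAN has error below $1/1000$ after $O(\log d)$ samples.
\end{remark}

\begin{remark}
The same construction shows that neither $\kappa$ nor the fan-out bound can be removed from Theorem \ref{thm:main}. For $h=k$, compare $(z,c)$ with $(G_0(z),c)$. Both have $\cE=0$, and their first $k$ coordinates are at distance at least $1/200$. For the fan-out bound, take $k=j^2$ and let $G^*$ output $c$ followed by $j$ copies of $c_{\le j}$. The generator $G(c)=G^*(G_0(c_{\le j}),c_{>j})$ has $\cE\le2/j$ when $Q$ reads the first $k$ coordinates. Its distance from $G^*$ is $e^{-\Theta(j)}$ or less in $d_\cD$, but at least $1/400$ in $W$.
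\end{remark}

\begin{theorem}\label{thm:sharp}
Let $d=2k$.
\begin{enumerate}
\item[(i)] Let $c$ be uniform on $\{0,1\}^k$, with $k$ even and large. Suppose that an estimator based on $n$ samples has $W$-error at most $1/16$ with probability at least $1/2$, for every $G^*\in\cG$ that admits $Q^*\in\cQ$ with $\cE(G^*,Q^*)=0$. Then $n\ge\frac14\log_2k$.
\item[(ii)] Let $c$ be uniform on $\{0,\frac13,\frac23,1\}^k$. There are $G^\pm\in\cG$ and $Q\in\cQ$ with $\cE(G^\pm,Q)=0$ such that
\[
d_\cD(G^+(c),G^-(c))\le2^{10-k/2},\qquad W(G^+(c),G^-(c))\ge\frac1{36k^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For a permutation $\pi$, let $p_\pi$ be the law of $(c_1,\dots,c_k,c_{\pi(1)},\dots,c_{\pi(k)})$. The $1$-Lipschitz function $\frac1{2k}\sum_i|x_{k+i}-x_{\pi(i)}|$ shows that
\[
W(p_\pi,p_{\pi'})\ge\frac{\#\{i:\pi(i)\ne\pi'(i)\}}{4k}.
\]
If one estimate is within $1/16$ of both laws, then $\pi$ and $\pi'$ agree in at least $k/2$ places. So any estimate succeeds for at most $\binom k{k/2}(k/2)!=k!/(k/2)!$ permutations. There are $2^{2kn}$ binary data sets, and each has probability at most $2^{-kn}$ under every $p_\pi$. The success probability, averaged over $\pi$, is therefore at most $2^{kn}/(k/2)!$. This tends to zero if $n<\frac14\log_2k$.

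(ii) The function $\psi(t)=\rho(t)+\rho(t-\frac13)-3\rho(t-\frac23)$ fixes $0$ and $\frac13$, and exchanges $\frac23$ and $1$. Put $\gamma=1/(18k^2)$ and $\chi(c)=\cos(\frac{3\pi}2\sum_ic_i)\in\{0,\pm1\}$. Let $G^\pm(c)$ consist of $\psi(c_1),\dots,\psi(c_k)$ followed by $k$ copies of $\frac12\pm\gamma\chi(c)$. Let $Q$ apply $\psi$ to the first $k$ coordinates.

With $\bar c=\frac1k\sum_ic_i$, linear interpolation writes $\gamma\chi$ as $\gamma+\sum_{j=0}^{3k-1}w_j\rho(\bar c-j/(3k))$, where $|w_j|\le6k\gamma$. Hence $\sum_j|w_j|\le1$, and all fan-outs are at most $6$. So the networks belong to the stated classes, and $\cE(G^\pm,Q)=0$.

If $c\ne c'$, then $\|G^+(c)-G^-(c')\|\ge1/(6k)\ge\gamma$. If $c=c'$, this distance is $\gamma|\chi(c)|$. Thus $W\ge\gamma\,\E|\chi|=\gamma/2$.

Since $e^{\ii t\gamma\chi}-e^{-\ii t\gamma\chi}=2\ii\sin(t\gamma)\chi$, the characteristic functions differ by at most
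\[
2\sup_\xi\Big|\E\,\chi(c)\prod_je^{\ii\xi_j\psi(c_j)}\Big|.
\]
Now $\chi$ is the average of $\prod_j\ii^{3c_j}$ and its conjugate. For the first of these, the expectation is a product of $k$ factors. With $\zeta=e^{\ii\xi_j/3}$, the $j$th factor has modulus
\[
\tfrac14\big|1+\ii\zeta-\zeta^3-\ii\zeta^2\big|\le\tfrac14\big(|1+\ii\zeta|+|1-\ii\zeta|\big)\le2^{-1/2}.
\]
The conjugate is treated in the same way. The difference is therefore at most $2^{1-k/2}$, and Lemma \ref{lem:fourier} applies.
\end{proof}

\begin{remark}
Part (i) shows that the dependence on $d$ in Corollary \ref{cor:samples} is optimal among all estimators. Part (ii) is a depth separation in the spirit of \cite{DE}. Together with Theorem \ref{thm:main}, it shows that the largest value of $W$ compatible with $\cE=0$ and $d_\cD\le t$ lies between constant multiples of $\Lambda(t)^2$ and $\Lambda(t)^\alpha$, for small $t$. No dimension-free power of $t$ is possible with this two-layer discriminator.
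\end{remark}

\section{Conclusion}

For two-layer networks with bounded incoming and outgoing weights, the information term changes what a small objective value certifies. Without it, an exponentially small loss is compatible with severe mode collapse. With it, and for data whose code is recoverable, near-optimality implies closeness in Wasserstein distance from the optimal order of $\log d$ samples. With high-dimensional noise, it still implies recovery of the code up to an approximate change of coordinates.

These results are statistical and do not show that gradient methods find a near-minimizer. We have not optimized the exponents. It remains open to determine the best value of $\alpha$, and to decide whether a discriminator of fixed depth gives a polynomial bound, as in Theorem \ref{thm:binary}, for continuous codes.

\end{document}
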